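# Detectability of exact modularity maximization for sparse graph partitioning at large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the phase diagram of exact two-way modularity maximization with a resolution parameter. The graphs are random regular graphs and stochastic block models with finitely many planted blocks of equal mean degree $c$ and of relative strength of order $c^{-1/2}$. The size tends to infinity first, and then $c$ is taken large. We prove that the optimum leaves the unpartitioned phase by a first-order transition. Once the graph is partitioned, the detectability threshold depends neither on the resolution parameter nor on the number and sizes of the blocks. In particular, the minimum normalized cut of a uniform random $c$-regular graph is $1-2P_*/\sqrt c+O(c^{-2/3})$, where $P_*$ is the Parisi constant, and only nearly balanced cuts attain it.

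## Introduction

Graph partitioning is posed as a discrete optimization problem, but its performance is usually analyzed through a relaxation. Kawamoto and Kabashima [1] placed the normalized cut and modularity in one family of objective functions $Q_\theta$, indexed by a resolution parameter $\theta$. For the spectral relaxation they found a detectable, an undetectable and an unpartitioned phase. Their detectability threshold does not depend on $\theta$, and the unpartitioned phase is entered abruptly.

On a regular graph, both features hold because $\theta$ moves only the eigenvalue of the constant vector. This explanation says nothing about the objective function itself. In the discrete problem, $\theta$ puts a price on imbalance, and modules of all sizes compete. The optimum might detach a small module and enlarge it as $\theta$ grows, and its threshold might move with $\theta$.

The sharp results on small cuts fix the module size in advance. Dembo, Montanari and Sen [2] expressed the minimum bisection at large degree through the ground-state energy $P_*\approx0.7632$ of the Sherrington–Kirkpatrick (SK) model. Sen [3] and Jagannath and Sen [4] extended this approach and obtained a variational formula for each fixed unbalanced size. Bounds that hold for all sizes at once come from the spectral gap [5] or from first moments [6,7], and they replace $P_*$ by $1$ or by $\sqrt{\ln2}$. For the *maximum* cut, bisections are known to be asymptotically optimal [2,8]. At large degree this is forced by the term of order $c$. For the normalized cut that term is the same for all sizes, so one must compare different spin glasses whose energies have no closed form.

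In this paper, we make that comparison. Among two-valued spins of mean zero and variance one, the symmetric spin has the largest Parisi functional, *for every order parameter*. The derivative with respect to the imbalance is a negative multiple of the covariance between a spin and the modulus of its local field, and this covariance is positive. Together with a concavity property, this establishes both features of [1] for the exact optimizer at large degree. For regular graphs we also show that the transition is of first order at every fixed degree $c\ge3$.

## Framework and phase diagram

Let $A$ be the adjacency matrix of a graph on $N$ nodes, $\mathbf c$ its degree vector, and $K$ its total degree. A bipartition is a vector $s\in\{\pm1\}^N$, and

$$Q_\theta(s)=s^\top As-\theta\,(\mathbf c^\top s)^2/K .$$

The normalized cut of modules $S_1,S_2$ with total degrees $K_1,K_2>0$ is $f_{\rm Ncut}=K|E(S_1,S_2)|/(K_1K_2)$. Its minimum is denoted by $\theta^*$. With $\tilde m=\mathbf c^\top s/K$, we have

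$$Q_\theta(s)-Q_\theta(\mathbf 1)=Q_1(s)-(1-\theta)K(1-\tilde m^2)=K(1-\tilde m^2)\,(\theta-f_{\rm Ncut}(s)).\tag{1}$$

Thus, on a regular graph, the maximizers are constant for $\theta<\theta^*$ and nonconstant for $\theta>\theta^*$. The nonconstant maximizers at $\theta^*$ are the minimum normalized cuts [1].

Fix proportions $p_1,\dots,p_q>0$ and planted blocks $V_r$ with $|V_r|/N\to p_r$. Fix also a symmetric matrix $J$ with $\sum_{r'}J_{rr'}p_{r'}=0$, and set

$$w_{rr'}=p_rp_{r'}\,(1+J_{rr'}/\sqrt c),$$

assumed positive. We consider two ensembles.

- The *regular ensemble* is uniform over simple $c$-regular graphs with prescribed numbers of edges within and between blocks. These numbers are chosen so that the fraction of oriented edges from $V_r$ to $V_{r'}$ tends to $w_{rr'}$. The case $q=1$ is the uniform random regular graph.
- In the *stochastic block model*, edges are independent and have probabilities $c(1+J_{rr'}/\sqrt c)/N$.

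The strength of the block structure is the largest eigenvalue $\lambda\ge0$ of the matrix $(J_{rr'}p_{r'})$. For two assortative blocks, $\lambda=\Gamma\sqrt c$ in the notation of [1], and the spectral threshold tends to $\lambda=1$.

Let $a_r$ be the mean of $s$ on $V_r$, and put

$$m=\sum_rp_ra_r,\qquad v=\sum_rp_r(a_r-m)^2 .$$

The partition is balanced when $m=0$ and uncorrelated with the blocks when $v=0$.

Let $H(x)=(2N)^{-1/2}\sum_{i,j}g_{ij}x_ix_j$, with independent standard Gaussians $g_{ij}$. Let $e(\rho)$ be the limit of $N^{-1}\mathbb E\max H(s)$ over spin vectors of mean $\rho+O(1/N)$, so that $e(0)=P_*$ and $e(1)=0$. Define the absolute constant

$$\lambda_c=\inf_{0<\rho\le1}\frac{2\,(P_*-e(\rho))}{\rho^2}.\tag{2}$$

Throughout, "with high probability" refers to $N\to\infty$ at fixed $c$, and constants may depend on $(p,J)$.

**Theorem 1.** *We have $1\le\lambda_c\le2P_*$. For each $(p,J)$ there are constants $\delta>0$ and $\omega_*\ge P_*$, with $\omega_*=P_*$ if $\lambda<\lambda_c$ and $\omega_*>P_*$ if $\lambda>\lambda_c$, for which the following is true. Given $\varepsilon>0$, consider these properties of a bipartition.*

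- **(U)** *If $\lambda<\lambda_c$, then $|a_r|\le\varepsilon$ for every $r$.*
- **(D)** *If $\lambda>\lambda_c$, then $v\ge\delta$.*
- **(S)** *If there are two equal blocks and $\lambda>0$, then $|m|\le\varepsilon$, and the overlap $|a_1-a_2|/2$ is within $\varepsilon$ of a maximizer of $e(\rho)+\lambda\rho^2/2$ on $[0,1]$.*

*For all sufficiently large $c$, the following hold with high probability.*

*(i) In the regular ensemble,*
$$\theta^*=1-2\omega_*/\sqrt c+O(c^{-2/3}).$$
*For every $\theta$, every nonconstant maximizer of $Q_\theta$ satisfies (U), (D) and (S). In particular, so does every minimum normalized cut.*

*(ii) In the stochastic block model, write $\theta=1-2\omega/\sqrt c$. Simultaneously for all $\theta\in[0,1/\varepsilon]$, every maximizer has $|m|\ge1-\varepsilon$ if $\omega\ge\omega_*+\varepsilon$, and satisfies (U), (D) and (S) if $\omega\le\omega_*-\varepsilon$.*

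Since $v\le1-m^2$, each of the three conclusions makes both modules macroscopic. The transition is therefore of first order. Property (S) says that, for two equal blocks, the limiting description of the overlap is itself independent of $\theta$.

The next statement leaves the number of modules free. The objective is then $\sum_l\sum_{i,j\in S_l}(A_{ij}-\theta c_ic_j/K)$.

**Theorem 2.** *Consider the regular ensemble, with $\lambda<\lambda_c$ or with two equal blocks. There is $\delta'>0$ such that, for all large $c$ and with high probability, the optimal partition has one module for $\theta<\theta^*$ and exactly two modules for $\theta^*<\theta\le\theta^*+\delta'/\sqrt c$.*

The discontinuity alone does not require a large degree.

**Theorem 3.** *For every fixed $c\ge3$ there is $\alpha>0$ such that, in the regular ensemble and with high probability, every nonconstant maximizer of any $Q_\theta$ has at least $\alpha N$ nodes on each side.*

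## Ground-state energy of the modularity function

For $\mathbf a\in[-1,1]^q$, let $\mathcal E(\mathbf a)$ be the limit of $N^{-1}\mathbb E\max H(s-\bar s\mathbf 1)$. Here $\bar s$ is the mean of $s$, and the maximum is over spin vectors with prescribed block means tending to $\mathbf a$. Put

$$J(\mathbf a)=\sum_{r,r'}p_rp_{r'}J_{rr'}a_ra_{r'}\le\lambda v,\qquad F(\mathbf a)=\mathcal E(\mathbf a)+\tfrac12J(\mathbf a).$$

The first lemma is a planted version of the reductions in [2,3]. It is proved in Appendix B.

**Lemma 1.** *In both ensembles, for large $c$ and with high probability, every attainable vector $\mathbf a$ of block means satisfies*
$$\max_{s:\ \mathbf a(s)=\mathbf a}\frac{Q_1(s)}{2\sqrt c\,N}=F(\mathbf a)+O(c^{-1/6}).$$

An *order parameter* is a positive nondecreasing step function $\zeta$ on $[0,1]$. For $k>0$, let $\Phi$ solve

$$\Phi_t+\tfrac12\left(\Phi_{xx}+\zeta(t)\Phi_x^2\right)=0,\qquad\Phi(1,x)=k|x|.\tag{3}$$

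For $|a|\le1$, define

$$\mathcal P_\zeta(k,a)=\inf_y\{\Phi(0,y)-kay\}+\frac12\int_0^1(1-k^2-t)\,\zeta(t)\,dt .$$

This function is even, concave and continuous in $a$. The next lemma follows from the Parisi formula and Guerra's bound, as shown in Appendix A. Formulas of this kind for unbalanced cuts are due to [4].

**Lemma 2.** *The limits $e$ and $\mathcal E$ exist and are continuous, and $e(\rho)=\inf_\zeta\mathcal P_\zeta(1,\rho)$. For $|m|<1$,*
$$\frac{\mathcal E(\mathbf a)}{1-m^2}\le\inf_\zeta\sum_rp_r\,\mathcal P_\zeta\!\left((1-m^2)^{-1/2},a_r\right),\tag{4}$$
*with equality when $m=0$.*

We now study $\mathcal P_\zeta$ at a fixed order parameter. On each interval where $\zeta$ is constant, $e^{\zeta\Phi}$ solves the backward heat equation. Hence, for $t<1$, the function $\Phi(t,\cdot)$ is smooth and even, $\Phi_{xx}>0$, and $\Phi_x$ increases from $-k$ to $k$. Consider the diffusion

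$$dX_t=\zeta(t)\,\Phi_x(t,X_t)\,dt+dW_t .$$

On such an interval, its transition density from $(t,x)$ to $(t',x')$ is the heat kernel times $e^{\zeta(\Phi(t',x')-\Phi(t,x))}$. Differentiating the explicit solution of (3) therefore gives

$$\Phi_x(t,x)=k\,\mathbb E_{t,x}\operatorname{sgn}X_1,\qquad\partial_k\Phi(t,x)=\mathbb E_{t,x}|X_1| .\tag{5}$$

The drift is odd, so $|X|$ is a strong Markov process with continuous paths. Two copies that merge when they meet remain ordered. This yields the following monotonicity.

**(M)** If $g$ is even and monotone in $|x|$, then $x\mapsto\mathbb E_{t,x}\,g(X_{t'})$ is even and monotone in $|x|$ in the same direction.

The first consequence is an inequality of Griffiths–Hurst–Sherman type. Monotonicity arguments of this kind for the Parisi recursion go back to Panchenko [9].

**Lemma 3.** *$\mathcal P_\zeta(k,a)$ is a concave function of $a^2$.*

*Proof.* We claim that $D=\Phi_{xx}+\zeta\Phi_x^2=(e^{\zeta\Phi})_{xx}/(\zeta e^{\zeta\Phi})$ is nonincreasing in $|x|$. On the last interval of $\zeta$,

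$$D(t,x)=\zeta k^2+2k\,\varphi_{1-t}(x)\,e^{-\zeta\Phi(t,x)},$$

where $\varphi_u$ is the centered Gaussian density of variance $u$. So the claim holds there.

On every interval, $(e^{\zeta\Phi})_{xx}$ solves the backward heat equation, so $D(t,x)=\mathbb E_{t,x}D(t',X_{t'})$. By (M), the claim propagates backward through the interval. Crossing a jump of $\zeta$ backward subtracts a positive multiple of $\Phi_x^2$, which also preserves the claim. It follows that $\Phi_{xx}(0,\cdot)=D-\zeta(0)\Phi_x^2$ is nonincreasing in $|x|$.

For $0<a<1$, the minimizer $y>0$ in the definition of $\mathcal P_\zeta$ solves $a=\Phi_x(0,y)/k$. The right side is increasing and concave for $y\ge0$, and vanishes at $0$. Hence $y/a$ is nondecreasing in $a$. Since $\partial\mathcal P_\zeta/\partial(a^2)=-ky/(2a)$, the lemma follows. ∎

The central step is to vary the asymmetry of a spin while keeping its variance $k^2(1-a^2)$ fixed.

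**Lemma 4.** *Let $0\le\rho<b<1$ and $k(a)=\sqrt{(1-\rho^2)/(1-a^2)}$. For every $\zeta$, the function $a\mapsto\mathcal P_\zeta(k(a),a)$ is strictly decreasing on $[\rho,1)$. Moreover, there is $\Delta=\Delta(\rho,b)>0$ such that*
$$\mathcal P_\zeta(k(b),b)\le\mathcal P_\zeta(1,\rho)-\Delta\qquad\text{whenever }\zeta(1/2)\le16 .$$

*Proof.* Fix $a>\rho$, write $k=k(a)$ and $Z=\int_0^1\zeta$, and start $X$ at the minimizer $y>0$. By (5), $\Phi_x(t,X_t)$ is a martingale of mean $ka$. Hence

$$\mathbb E\operatorname{sgn}X_1=a,\qquad\mathbb EX_1=y+kaZ .$$

We have $\partial_a\mathcal P_\zeta=-ky$, $\ \partial_k\mathcal P_\zeta=\mathbb E|X_1|-ay-kZ$, and $k'(a)=ka/(1-a^2)$. Combining these gives

$$\frac{d}{da}\mathcal P_\zeta(k(a),a)=-\frac{k}{1-a^2}\big(\mathbb EX_1-a\,\mathbb E|X_1|\big)=-\frac{k}{1-a^2}\operatorname{Cov}(\operatorname{sgn}X_1,|X_1|).\tag{6}$$

Let $T$ be the first time at which $X$ hits $0$, with $T=\infty$ if there is none. Put $\psi(t,x)=\mathbb E_{t,x}|X_1|$. After time $T$ the process is symmetric, so $a=\mathbb P(T>1)$ and $\mathbb EX_1=\mathbb E[|X_1|;T>1]$. Therefore

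$$\operatorname{Cov}(\operatorname{sgn}X_1,|X_1|)=\mathbb E\big[\psi(0,y)-\psi(T,0);\ T\le1\big].$$

By (M), $\psi(t,\cdot)$ is smallest at $0$. Thus $\psi(t,0)\le\mathbb E_{0,y/2}\,\psi(t,X_t)=\psi(0,y/2)$ for every $t$.

To compare $\psi(0,y)$ with $\psi(0,y/2)$, drive two copies from $y$ and $y/2$ by the same Brownian motion. The drift is increasing in $x$, so their distance stays at least $y/2$. If the lower copy never hits $0$, the final moduli differ by at least $y/2$. If it does hit $0$, the conditional expected difference is nonnegative by (M). The drift is nonnegative on $x>0$, so the lower copy avoids $0$ with probability at least $\mathbb P(|W_1|\le y/2)$. We conclude that

$$\operatorname{Cov}(\operatorname{sgn}X_1,|X_1|)\ge(1-a)\,\frac y2\,\mathbb P(|W_1|\le y/2)>0.\tag{7}$$

Finally, suppose that $\zeta(1/2)\le16$. The drift on $[0,1/2]$ is then at most $16k(b)$ for $a\le b$, so

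$$a=\mathbb P(T>1)\le\mathbb P\Big(\min_{t\le1/2}\{y+16k(b)t+W_t\}>0\Big).$$

The right side tends to $0$ with $y$. Hence $y$ is bounded below, uniformly in $\zeta$ and in $a\in[(\rho+b)/2,b]$. Integrating (6) and using (7) gives $\Delta$. ∎

**Proposition 1.** *Let $|m|<1$ and $\rho=\sqrt{v/(1-m^2)}$. Then*
$$\mathcal E(\mathbf a)\le(1-m^2)\,e(\rho),$$
*and the inequality is strict if $m\ne0$ and $\rho<1$.*

*Proof.* If $\rho=1$, then every $a_r=\pm1$ and both sides vanish. Otherwise let $b^2=\sum_rp_ra_r^2$, with $b\geq0$. Then $1-b^2=(1-m^2)(1-\rho^2)$, so $k(b)=(1-m^2)^{-1/2}$. By (4), Lemma 3 and Jensen's inequality,

$$\mathcal E(\mathbf a)\le(1-m^2)\,\mathcal P_\zeta(k(b),b)\quad\text{for every }\zeta .$$

If $m=0$, then $b=\rho$ and we are done.

Suppose that $m\ne0$, so that $b>\rho$. Comparing (3), for $k=1$, with the terminal data $\pm x$ gives $\Phi(0,y)\ge|y|+\frac12\int\zeta$. Hence

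$$\mathcal P_\zeta(1,\rho)\ge\tfrac12\int_0^1(1-t)\zeta\,dt\ge\zeta(1/2)/16 .$$

Since $e(\rho)\le P_*<1$, the infimum defining $e(\rho)$ can be restricted to $\zeta(1/2)\le16$. Lemma 4 now gives $\mathcal E(\mathbf a)\le(1-m^2)(e(\rho)-\Delta)$. ∎

We can now solve the limiting optimization problem. For $|m|<1$, define

$$R(\mathbf a)=\frac{F(\mathbf a)}{1-m^2},\qquad\omega_*=\sup R,\qquad\omega_0=\max_{m=0}R,\qquad\mathcal M=\{\mathbf a:R(\mathbf a)\ge\omega_0\}.$$

Thus $\mathcal M$ describes the partitions whose normalized cut is at least as good as that of the best bisection. Note that $\omega_*\ge\omega_0\ge F(0)=P_*$.

**Proposition 2.** *The set $\mathcal M$ is compact, so $\omega_*$ is attained. Moreover:*

1. *If $\lambda<\lambda_c$, then $\mathcal M=\{0\}$ and $\omega_*=P_*$.*
2. *If $\lambda>\lambda_c$, then $\omega_0>P_*$ and $\min_{\mathcal M}v>0$.*
3. *For two equal blocks with $\lambda>0$, we have $\omega_*=\omega_0=\max_\rho\{e(\rho)+\lambda\rho^2/2\}$, and $\mathcal M$ consists of the points $\pm(\rho,-\rho)$ with $\rho$ a maximizer.*

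*Proof.* The bound on the maximum of finitely many Gaussians gives $\mathcal E\le(1-m^2)\sqrt{h((1-|m|)/2)}$, where $h$ is the binary entropy. Also $v=O((1-|m|)^2)$. Hence $\limsup R\le0$ as $|m|\to1$, which proves compactness.

Proposition 1 and (2) give

$$R(\mathbf a)\le e(\rho)+\tfrac12\lambda\rho^2\le P_*-\tfrac12(\lambda_c-\lambda)\rho^2,\tag{8}$$

where the first inequality is strict if $m\ne0$ and $\rho<1$. If $\lambda<\lambda_c$, then $R\ge P_*$ forces $\rho=0$ and then $m=0$. This proves 1.

For 2, take an eigenvector $u$ of $(J_{rr'}p_{r'})$ with eigenvalue $\lambda$ and $\max_r|u_r|=1$. Since $\lambda>0$, we have $\sum_rp_ru_r=0$. By (2), there is $b\in(0,1]$ with $e(b)+\lambda b^2/2>P_*$. Lemma 3 gives

$$\mathcal P_\zeta(1,bu_r)\ge(1-u_r^2)\,\mathcal P_\zeta(1,0)+u_r^2\,\mathcal P_\zeta(1,b).$$

The equality case of (4) now yields

$$F(bu)\ge P_*+\Big(\sum_rp_ru_r^2\Big)\Big(e(b)+\tfrac12\lambda b^2-P_*\Big)>P_* .$$

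Thus $\omega_0>P_*$. By (8), $R\le P_*$ wherever $v=0$, so $v>0$ on the compact set $\mathcal M$.

For 3, Lemma 2 gives $R(\rho,-\rho)=e(\rho)+\lambda\rho^2/2$. With two equal blocks, $0<|m|<1$ implies $\rho<1$. The first inequality in (8) is then strict, so no such point belongs to $\mathcal M$. ∎

Set $\delta=\frac12\min_{\mathcal M}v$ if $\lambda>\lambda_c$, and $\delta=1$ otherwise. Properties (U), (D) and (S) then hold whenever $\mathbf a(s)$ is sufficiently close to $\mathcal M$.

## Random regular graph

We use the following configuration model. Give each node $c$ half-edges, and list $cN/2$ edge slots with the prescribed block types. Fill the ends of type $r$ by a uniformly random permutation of the half-edges of $V_r$. Conditioned on being simple, this is the regular ensemble. For fixed $c$, the probability of simplicity stays bounded away from zero, by the usual Poisson limit for loops and double edges. So it suffices to work in the configuration model.

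For a nonconstant $s$ with smaller module $S$ of size $\alpha N$, let $E(S)$ be the set of edges inside $S$, and put

$$R_N(s)=\frac{\sqrt c}2\,(1-f_{\rm Ncut}(s))=\frac{Q_1(s)}{2\sqrt c\,N(1-\bar s^2)}=\frac{2|E(S)|-c\alpha^2N}{2\sqrt c\,\alpha(1-\alpha)N}.$$

Lemma 1 controls $R_N$ when $\alpha$ is bounded below. Small modules need a separate estimate.

**Lemma 5.** *There is $\alpha_0>0$ such that, for large $c$ and with high probability, $R_N(s)\le P_*/2$ whenever $0<\alpha\le\alpha_0$.*

*Proof.* Let $\alpha_r=|S\cap V_r|/|V_r|$. Half-edges are sampled without replacement. Hence the probability that a given set of slots lies inside $S$ is at most the product of $\alpha_r\alpha_{r'}$ over their types. Expanding the exponential as a product over slots gives, for $z\ge0$,

$$\mathbb Ee^{z|E(S)|}\le e^{\mu(e^z-1)},\qquad\mu=\tfrac12c\alpha^2N\,(1+C/\sqrt c).\tag{9}$$

The Poisson Chernoff bound then gives $\mathbb P(|E(S)|\ge\mu+x)\le\exp[-\frac x2\ln(1+x/\mu)]$.

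Put $\eta=P_*/4$, $u=\eta\sqrt c$ and $x=u\alpha N$. For large $c$, we have $\mu\le c\alpha^2N$ and $u\ge5$. The function $u\ln(1+\eta^2/(\alpha u))$ increases with $u$, so

$$\frac x2\ln\Big(1+\frac x\mu\Big)\ge\frac{5\alpha N}2\ln\Big(1+\frac{\eta^2}{5\alpha}\Big)\ge2\alpha N\ln\frac{\mathrm e}\alpha$$

for $\alpha\le\alpha_0$, where $\alpha_0$ does not depend on $c$. There are at most $(\mathrm e/\alpha)^{\alpha N}$ sets of size $\alpha N$. The union bound is therefore at most $\sum_{j=1}^N(j/\mathrm eN)^j=o(1)$. Outside this event, $R_N\le(C\alpha+2\eta)/(2(1-\alpha))$, which is at most $P_*/2$ after decreasing $\alpha_0$. ∎

*Proof of Theorem 1(i).* Lemmas 1 and 5 give $\max R_N=\omega_*+O(c^{-1/6})$, which is the formula for $\theta^*$.

Let $s$ be a nonconstant maximizer of $Q_\theta$, and let $s^0$ be a minimum bisection. By (1), $\theta\ge f_{\rm Ncut}(s)$. The factor $1-\tilde m^2$ in (1) is largest for bisections. Hence $s^0$ would be strictly better than $s$ unless

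$$f_{\rm Ncut}(s)\le f_{\rm Ncut}(s^0).\tag{10}$$

By Lemma 1, it follows that $R_N(s)\ge\omega_0-O(c^{-1/6})$. Lemma 5 then gives $\alpha>\alpha_0$, and Lemma 1 gives $R(\mathbf a(s))\ge\omega_0-O(c^{-1/6})$. By continuity and compactness, $\mathbf a(s)$ is as close to $\mathcal M$ as we wish when $c$ is large. ∎

*Proof of Theorem 2.* The gain of a partition $\{S_l\}$ over the trivial partition is $\sum_lg(S_l)$, where

$$g(S)=\frac{K_S(K-K_S)}K\,\big(\theta-f_{\rm Ncut}(S,S^c)\big)$$

and $K_S$ is the total degree of $S$. This standard decomposition (see [10]) settles the case $\theta<\theta^*$.

Under either hypothesis, $\mathcal M\subset\{m=0\}$ and $\omega_*=\omega_0$. Hence $\sup_{1/5\le|m|<1}R<\omega_*$. By Lemmas 1 and 5, there is $\delta'>0$ such that every nonempty proper set with $|S|/N\notin(3/8,5/8)$ has $f_{\rm Ncut}>\theta^*+\delta'/\sqrt c$. In the stated window, all such sets have $g<0$, while $\max g>0$.

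At most two modules can have relative size in $(3/8,5/8)$. A partition with three or more modules thus gains less than $2\max g$. The best bipartition gains exactly $2\max g$. ∎

*Proof of Theorem 3.* Lyons [11] showed that $c$-regular graphs with $o(N)$ cycles of each fixed length have bisections that cut at most $\big(\frac c{2\pi}\arccos\frac{2\sqrt{c-1}}c+o(1)\big)N$ edges. This applies here, because the expected number of cycles of each length is bounded. Hence

$$f_{\rm Ncut}(s^0)\le\frac2\pi\arcsin\Big(1-\frac2c\Big)+o(1).$$

Since $\frac2\pi\arcsin x<x$ on $(0,1)$, we can choose $\eta>0$ such that $f_{\rm Ncut}(s^0)<1-2(1+\eta)/c$ with high probability.

The bound (9) holds at every fixed $c$, and it implies

$$\mathbb P\big(|E(S)|\ge(1+\eta)|S|\big)\le(C'|S|/N)^{(1+\eta)|S|}.$$

By a union bound, there is $\alpha>0$ such that, with high probability, every nonempty set with $|S|\le\alpha N$ spans at most $(1+\eta)|S|$ edges. Such sets have $f_{\rm Ncut}\ge1-2(1+\eta)/c$, so they violate (10). ∎

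## Stochastic block model

Here small components can be detached for every $\theta>0$, so the unpartitioned phase can hold only up to a small fraction of the nodes. The rest of the picture is unchanged.

With high probability, $K=(1+o(1))cN$ and $\|\mathbf c-c\mathbf 1\|^2\le2cN$. Let $x=s-\bar s\mathbf 1$. Then $|\mathbf c^\top x|=|(\mathbf c-c\mathbf 1)^\top x|\le\sqrt{2c}\,N$. The quadratic form $Q_1$ is unchanged by adding a constant vector. Therefore, uniformly in $s$,

$$Q_1(s)=x^\top Ax+O(N),\qquad\tilde m=m+O(c^{-1/2}).\tag{11}$$

*Proof of Theorem 1(ii).* For $\theta\in[0,1/\varepsilon]$ we have $|\omega|=O(\sqrt c)$. By (1),

$$\frac{Q_\theta(s)-Q_\theta(\mathbf 1)}{2\sqrt c\,N}=\frac{Q_1(s)}{2\sqrt c\,N}-\omega\,(1-\tilde m^2)+o(1).\tag{12}$$

Suppose that the assertion fails, on the event of Lemma 1 and (11), along a sequence $c\to\infty$ with $N$ as large as we wish. Pass to a subsequence on which $\omega\to\bar\omega\in[-\infty,\infty]$ and the block means of the offending maximizers converge to some $\mathbf a$. There are three cases.

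If $\bar\omega>\omega_*$, then $|m|=1$. Otherwise the nonnegativity of (12) would give $R(\mathbf a)\ge\bar\omega$.

If $-\infty<\bar\omega<\omega_*$, then $\mathbf a$ maximizes $F-\bar\omega(1-m^2)$. The maximum is positive, so $|m|<1$. It is also at least $\omega_0-\bar\omega$. Hence

$$R(\mathbf a)-\bar\omega\ge(1-m^2)(R(\mathbf a)-\bar\omega)\ge\omega_0-\bar\omega ,$$

and $\mathbf a\in\mathcal M$.

If $\bar\omega=-\infty$, compare with the bisection that maximizes $Q_1$. By (11), it has $|\omega|\tilde m^2=O(c^{-1/2})$. The maximizer must therefore satisfy $F(\mathbf a(s))-|\omega|\tilde m^2\ge\omega_0-o(1)$. This gives $m=0$ and $\mathbf a\in\mathcal M$.

Each case contradicts the assumed failure. ∎

It remains to bound $\lambda_c$. Taking $\rho=1$ in (2) gives $\lambda_c\le2P_*$. If $\lambda_c<1$, take two equal blocks with $\lambda_c<\lambda<1$. By (D), for large $c$ the maximizer of $Q_1$ is correlated with the planted partition. Mossel, Neeman and Sly [12] proved that no estimator achieves this when $(c_{\rm in}-c_{\rm out})^2\le2(c_{\rm in}+c_{\rm out})$. Here $c_{\rm in},c_{\rm out}=c\pm\lambda\sqrt c$, so their condition reads $\lambda\le1$. Hence $\lambda_c\ge1$, and Theorem 1 is proved.

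## Summary and discussion

At large degree, the first-order transition and the universality of the threshold are properties of the objective function, and not only of its spectral relaxation. No choice of resolution parameter moves the detectability threshold of a two-way partition. For two equal blocks, the problem reduces to the SK model with a ferromagnetic interaction [13].

The exact and relaxed problems do differ on whether to partition. Below both thresholds, the spectral method of [1] splits a regular graph of large degree once $\omega<1$, whereas a split improves the objective only once $\omega<P_*$. Between these values, the relaxation partitions a graph that the objective function leaves whole.

Some questions are not settled here. The constant $\lambda_c$ is the inverse zero-temperature susceptibility of the SK model. Toulouse's argument [14,15] predicts $\lambda_c=1$, which is the spectral threshold; we neither prove nor use this value. We also do not show that the minimum normalized cut is balanced up to $o(N)$ nodes at a fixed degree. Outside the window of Theorem 2, our results concern bipartitions only.

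## Appendix A: Derivation of the variational expressions

We prove Lemma 2. Let $\tilde{\mathcal E}$ be defined like $\mathcal E$, with $H(s)$ in place of $H(s-\bar s\mathbf 1)$. It equals $e$ when $q=1$, and it equals $\mathcal E$ when $m=0$.

*Existence of the limits.* We follow [16]. The covariance of $H$ is $(x\cdot x')^2/(2N)$. Split the sites into two systems of sizes $N_1$ and $N_2$. Then

$$\frac{(x\cdot x')^2}{N}\le\frac{(x_1\cdot x_1')^2}{N_1}+\frac{(x_2\cdot x_2')^2}{N_2},$$

with equality on the diagonal if $\|x_1\|^2/N_1=\|x_2\|^2/N_2$. By Slepian's inequality, the expected maxima are superadditive. This holds for arbitrary block means in the case of $\tilde{\mathcal E}$, and for equal values of $\bar s$ in the case of $\mathcal E$.

The matrix $N^{-1/2}(g_{ij})$ has bounded expected norm. Hence flipping, adding or removing $\eta N$ spins changes the expected maxima by $O(\sqrt\eta N)$. Fekete's lemma gives convergence at rational proportions, and this estimate extends it to uniform convergence. Both limits are continuous, and $\tilde{\mathcal E}$ is concave.

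*The equalities.* The Parisi formula at zero temperature states that, for fields $h_1,\dots,h_q$ and with $k=1$ in (3),

$$\lim_{N\to\infty}\frac1N\mathbb E\max_s\Big[H(s)+\sum_rh_r\sum_{i\in V_r}s_i\Big]=\inf_\zeta\Big\{\sum_rp_r\Phi(0,h_r)-\frac12\int_0^1t\zeta\,dt\Big\}.$$

For a constant field, see [17]. In general it follows from the formula at inverse temperature $\beta$ with i.i.d. fields [18, Ch. 14]. There $\zeta\le\beta$, and the terminal condition $\beta^{-1}\ln(2\cosh\beta x)$ is within $(\ln2)/\beta$ of $|x|$, so one may let $\beta\to\infty$.

The left side equals $\max_{\mathbf a}\{\tilde{\mathcal E}(\mathbf a)+\sum_rp_rh_ra_r\}$. Legendre duality gives $\tilde{\mathcal E}(\mathbf a)=\inf_\zeta\sum_rp_r\mathcal P_\zeta(1,a_r)$. This proves both equalities in Lemma 2.

*The inequality.* We apply Guerra's bound [19] in the cascade form of [20]. For this step, let $p_r$ and $m$ denote their exact values at size $N$. Put $k=(1-m^2)^{-1/2}$ and $\sigma=k(s-m\mathbf 1)$, so that $\|\sigma\|^2=N$.

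Let $0=t_0<\dots<t_L=1$ delimit the intervals of $\zeta$, and let $\beta>\max\zeta$. Take a Ruelle cascade $(v_\alpha)$ whose parameters are the values of $\zeta/\beta$. Let $z_i(\alpha)$ and $z(\alpha)$ be independent Gaussian fields with covariances $t_{\alpha\wedge\alpha'}$ and $t_{\alpha\wedge\alpha'}^2/2$, respectively.

The covariance of $H(\sigma)+\sqrt Nz(\alpha)$ exceeds that of $\sum_iz_i(\alpha)\sigma_i$ by $\frac N2(\sigma\cdot\sigma'/N-t_{\alpha\wedge\alpha'})^2$, which vanishes on the diagonal. By Gaussian interpolation, the first field has the smaller value of $\beta^{-1}\mathbb E\ln\sum_{\alpha,\sigma}v_\alpha e^{\beta(\cdot)}$.

To the second field add $\sum_rh_r\sum_{i\in V_r}(\sigma_i-k(a_r-m))$, which is zero, and then drop the constraint on the block means. Evaluating the cascade averages and letting $\beta\to\infty$ gives

$$\frac1N\mathbb E\max H(\sigma)\le\sum_rp_r\big[\Psi(0,h_r)-h_rk(a_r-m)\big]-\frac12\int_0^1t\zeta\,dt ,$$

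where $\Psi$ solves the equation in (3) with terminal value $k|x|-kmx$. With $Z_t=\int_t^1\zeta$, substitution shows that

$$\Psi(t,x)=\Phi(t,x-kmZ_t)-kmx+\tfrac12k^2m^2Z_t .$$

Set $h_r=y_r+kmZ_0$. Since $k^2m^2=k^2-1$, the bound becomes

$$\sum_rp_r\big[\Phi(0,y_r)-ka_ry_r\big]+\frac12\int_0^1(1-k^2-t)\,\zeta\,dt .$$

Letting $N\to\infty$ and optimizing over $y_r$ and $\zeta$ proves (4). ∎

## Appendix B: Reduction to the Gaussian model

We prove Lemma 1 by a martingale version of Lindeberg's method, with the smoothing of [21]. Fix $\mathbf a$, and let $x=s-\bar s\mathbf 1$ range over the corresponding vectors. In both ensembles,

$$Q_1(s)=2\sum_{\text{edges }\{i,i'\}}x_ix_{i'}+O(N).$$

In the stochastic block model, we may change $o(N)$ edges and assume that there are $n=\lfloor cN/2\rfloor$ independent edges. Each has law $\sum w_{rr'}\pi_r\otimes\pi_{r'}$, where $\pi_r$ is uniform on $V_r$.

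In the configuration model, reveal the $n=cN/2$ edges in random order and with random orientation. In both models we discard the last $N$ edges, at cost $O(N)$, and put $n'=n-N$.

Given the past, edge $j\le n'$ of the configuration model has law $\sum w_{rr'}\pi^j_r\otimes\pi^j_{r'}$, up to a total variation error whose expectation is $o(1)$ uniformly in $j$. Here $\pi_r^j$ is the law of the node carrying a uniformly chosen unused half-edge of $V_r$. Given their number $L$, these half-edges form a uniformly random subset. Cauchy–Schwarz and the hypergeometric variance give $\mathbb E\|\pi_r^j-\pi_r\|_1^2\le|V_r|/L$. Moreover $L\ge p_r(n-j)$ with probability $1-o(1)$. Hence $\epsilon_j=\max_r\|\pi_r^j-\pi_r\|_1$ satisfies

$$\sum_{j\le n'}\mathbb E\epsilon_j^2=O(N\ln c),\qquad\sum_{j\le n'}\mathbb E\epsilon_j=O(N\sqrt c).\tag{13}$$

In the stochastic block model we take $\epsilon_j=0$.

Let $Y_j(x)$ be the product of the values of $x$ at the two ends of edge $j$. Since $x$ has mean zero, its mean under $\sum_rp_r\pi_r^j$ is $O(\epsilon_j)$. The conditional moments of $Y_j$ given the past are therefore

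$$\mathbb E_{j-1}Y_j(x)=c^{-1/2}J(\mathbf a)+O(\epsilon_j^2+c^{-1}),$$

$$\operatorname{Cov}_{j-1}(Y_j(x),Y_j(x'))=(x\cdot x'/N)^2+O(\epsilon_j+c^{-1/2}).$$

These estimates are uniform in $x$ and $x'$, and we omit errors of expectation $o(1)$. By (13), the sum of the conditional means, divided by $\sqrt c$, equals $NJ(\mathbf a)/2$ up to a uniform error of expectation $O(Nc^{-1/2}\ln c)$.

It remains to treat the martingale $M_j=c^{-1/2}\sum_{l\le j}(Y_l-\mathbb E_{l-1}Y_l)$. For $1\le\beta\le\sqrt c$, put $f(y)=\beta^{-1}\ln\sum_xe^{\beta y(x)}$. This is within $(N\ln2)/\beta$ of $\max_xy(x)$, and the absolute values of its partial derivatives of order $l$ sum to $O(\beta^{l-1})$.

Let $G$ be a centered Gaussian field with covariance $\Sigma(x,x')=c^{-1}(x\cdot x'/N)^2$, and set $f_j(y)=\mathbb Ef(y+\sqrt{n'-j}\,G)$. These functions obey the same derivative bounds. The heat equation gives

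$$f_{j-1}=f_j+\tfrac12\sum_{x,x'}\Sigma(x,x')\,\partial_x\partial_{x'}f_j+O(\beta^3c^{-2}).$$

The increments of $M$ are $O(c^{-1/2})$ in every coordinate. Taylor expansion therefore yields

$$|\mathbb Ef_j(M_j)-\mathbb Ef_{j-1}(M_{j-1})|=O\big(\beta c^{-1}\mathbb E\epsilon_j+\beta^2c^{-3/2}\big).$$

By (13), these errors sum to $O(N\beta^2c^{-1/2})$. The field $\sqrt{n'}\,G$ has the law of $(1+O(1/c))H$. Choosing $\beta=c^{1/6}$ proves Lemma 1 in expectation.

Finally, transposing two half-edges, or resampling one independent edge, changes the maximum of the edge sum by $O(1)$. Azuma's inequality makes deviations of order $N$ exponentially unlikely at fixed $c$. A union bound over the at most $(N+1)^q$ attainable vectors $\mathbf a$ completes the proof. ∎

## References

[1] T. Kawamoto and Y. Kabashima, *Detectability of the spectral method for sparse graph partitioning*, arXiv:1509.06484.

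[2] A. Dembo, A. Montanari and S. Sen, *Extremal cuts of sparse random graphs*, Ann. Probab. 45 (2017).

[3] S. Sen, *Optimization on sparse random hypergraphs and spin glasses*, Random Struct. Algorithms 53 (2018).

[4] A. Jagannath and S. Sen, *On the unbalanced cut problem and the generalized Sherrington–Kirkpatrick model*, Ann. Inst. Henri Poincaré D 8 (2021).

[5] J. Friedman, *A proof of Alon's second eigenvalue conjecture and related problems*, Mem. Amer. Math. Soc. 195 (2008).

[6] B. Bollobás, *The isoperimetric number of random regular graphs*, European J. Combin. 9 (1988).

[7] C. McDiarmid and F. Skerman, *Modularity of regular and treelike graphs*, arXiv:1606.09101.

[8] P. M. Aronow and P. Lopatto, *Maximum cut and maximum bisection in random regular graphs*, arXiv:2609.19057.

[9] D. Panchenko, *A question about the Parisi functional*, Electron. Commun. Probab. 10 (2005).

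[10] N. Veldt, D. F. Gleich and A. Wirth, *A correlation clustering framework for community detection*, Proc. WWW (2018).

[11] R. Lyons, *Factors of IID on trees*, Combin. Probab. Comput. 26 (2017).

[12] E. Mossel, J. Neeman and A. Sly, *Reconstruction and estimation in the planted partition model*, Probab. Theory Relat. Fields 162 (2015).

[13] W.-K. Chen, *On the mixed even-spin Sherrington–Kirkpatrick model with ferromagnetic interaction*, Ann. Inst. Henri Poincaré Probab. Stat. 50 (2014).

[14] G. Toulouse, *On the mean field theory of mixed spin glass-ferromagnetic phases*, J. Physique Lett. 41 (1980).

[15] A. Javanmard, A. Montanari and F. Ricci-Tersenghi, *Phase transitions in semidefinite relaxations*, Proc. Natl. Acad. Sci. USA 113 (2016).

[16] F. Guerra and F. L. Toninelli, *The thermodynamic limit in mean field spin glass models*, Commun. Math. Phys. 230 (2002).

[17] A. Auffinger and W.-K. Chen, *Parisi formula for the ground state energy in the mixed p-spin model*, Ann. Probab. 45 (2017).

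[18] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II, Springer (2011).

[19] F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Commun. Math. Phys. 233 (2003).

[20] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer (2013).

[21] S. Chatterjee, *A simple invariance theorem*, arXiv:math/0508213.
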